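# Tight Bounds on the Sim-to-Real Gap of Domain Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study domain randomization, in which a policy with memory is trained to maximize its average return over a family of simulators and is then deployed on one real system. For $M$ simulators of diameter at most $D$ and horizon $H$, Chen et al. (2022) bounded the resulting sim-to-real gap by $\widetilde O(D\sqrt{M^3H})$, and by $\widetilde O(DM^3/\delta^4)$ when the simulators are $\delta$-separated. Their lower bound, without separation, is $\Omega(\sqrt{DMH})$. We show that the worst-case gap is

$$\widetilde\Theta\Big(\min\Big\{H,\ \sqrt{DMH}+DM^2,\ DM^2/\delta^2\Big\}\Big).$$

Without separation, domain randomization is therefore minimax optimal up to logarithms once $H\gtrsim DM^3$. However, it can lose a constant reward per step until $H\approx DM^2$, whereas other policies need only $H\approx DM$. The upper bound uses safe exploration as a proof technique. We mix a short, abortable run of the real system's optimal policy into the trained policy, and show that a large gap would allow this mixture to improve the training objective. The argument also covers arbitrary sampling distributions and infinite simulator families.

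## 1 Introduction

Reinforcement learning (RL) agents for physical systems are usually trained in simulation. Since quantities such as friction and delay are not known exactly, it is common to resample them in every training episode. This method, domain randomization (DR), has transferred perception and manipulation skills to real robots (Tobin et al., 2017; Peng et al., 2018). A policy with memory can even adapt to the real system during deployment, without further training (Akkaya et al., 2019).

The training objective, however, is an average over simulators, while deployment takes place on a single system. A policy can be optimal on average and still neglect that system. This leads to the question:

> *How much can a policy that is optimal on average over simulators lose on the one that is real?*

Chen et al. (2022) formalized this question and proved the bounds quoted in the abstract, which are the best we know of for their model. They construct a policy with a small gap in every simulator and observe that DR does at least as well on average. Passing from the average to one simulator costs a factor of $M$. Their bounds without separation thus differ by a factor of $M\sqrt D$, and leave open whether this loss comes from the method or from its analysis.

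Later work changes the method or the setting. Ye et al. (2023) and Mutti and Tamar (2024) design explicit test-time learners for a family of tasks. Hu et al. (2023) analyze adversarial training for linear systems, and Fickinger et al. (2025) fit the sampling distribution to offline real data. These results do not determine the worst-case gap of the average-optimal policy itself.

Our approach comes from safe exploration. Ni and Kamgarpour (2026) correct a simulator by mixing a candidate policy into a baseline. The mixing weight is small enough that the possible harm is affordable, but large enough to yield information. They also stop paying for an uncertain transition once a test has resolved it. Related trade-offs appear in conservative bandits (Wu et al., 2016) and in the Pareto regret frontier of Lattimore (2015). We use this mechanism inside a proof: the baseline is the DR policy, the candidate is the optimal policy of the real system, and the protected quantity is the training objective. Our contributions are as follows.

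1. We bound the gap of DR by $\widetilde O(\sqrt{DMH}+DM^2)$, and by $\widetilde O(DM^2/\delta^2)$ under separation (Theorem 4.1).
2. We prove lower bounds for DR that match these rates up to logarithms, jointly in $D$, $M$, $H$ and $\delta$ (Section 5).
3. We give a bound for any simulator family and sampling distribution (Theorem 4.2). If the simulators near the real system have probability $w$, the complexity of the family is multiplied by $\log(2/w)$ instead of $1/w$, at the price of two explicit additive terms.

## 2 Problem setting

We recall the facts we need about communicating Markov decision processes (MDPs), and then describe the model of Chen et al. (2022).

**Notation.** We write $[n]=\{1,\dots,n\}$, $[z]_+=\max\{z,0\}$ and $x\wedge y=\min\{x,y\}$, with $\min\emptyset=\infty$. The letters $c$ and $C$ denote positive universal constants. A tilde hides factors polylogarithmic in $M$ and $H$.

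### 2.1 Communicating Markov decision processes

Fix finite state and action spaces $\mathcal S$ and $\mathcal A$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, an initial state $s_1$ and a horizon $H\ge2$. A *model* is a transition kernel $P(\cdot\mid s,a)$. Policies may be randomized and may depend on the whole history. With $r_t=r(s_t,a_t)$, let $V^{P,\pi}(s)$ be the expectation of $\sum_{t=1}^Hr_t$ when $\pi$ is run in $P$ from $s$. Define

$$V^{P,\star}(s)=\max_\pi V^{P,\pi}(s),\qquad \mathrm{Gap}^P(\pi,s)=V^{P,\star}(s)-V^{P,\pi}(s).$$

We omit $s$ when it equals $s_1$.

A model has *diameter* at most $D$ if, for all $s,s'$, some policy reaches $s'$ from $s$ in at most $D$ steps in expectation. The average-reward optimality equation of such a model has a solution of span at most $D$ (Puterman, 1994; Bartlett and Tewari, 2009). That is, there are a gain $g^P\in[0,1]$ and a bias $h^P:\mathcal S\to[0,D]$ such that the *loss*

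$$\ell^P(s,a):=g^P+h^P(s)-r(s,a)-\sum_{s'}P(s'\mid s,a)h^P(s')$$

satisfies $\min_a\ell^P(s,a)=0$ for every $s$. We fix the lexicographically smallest solution, which is a Borel function of $P$. Let $\pi^P$ be a stationary policy with zero loss. Along a trajectory in $P$, write

$$L_t=\sum_{u\le t}\ell^P(s_u,a_u),\qquad X_t=\sum_{u\le t}(g^P-r_u).$$

Note that $L_t$ is nondecreasing.

### 2.2 Domain randomization

Let $\mathcal U$ be a Borel set of models, called simulators, and let $\nu$ be a distribution on $\mathcal U$.

**Definition 2.1 (DR policy).** A DR policy is any $\pi^{\rm DR}\in\arg\max_\pi\int V^{P,\pi}\,\nu(dP)$.

The policy is deployed for a single run of $H$ steps in a model $P^{\rm real}$. We abbreviate the superscript $P^{\rm real}$ to "real". The *sim-to-real gap* is $\mathrm{Gap}^{\rm real}(\pi^{\rm DR})$. In the *finite setting*, $|\mathcal U|=M$, $\nu$ is uniform, and $P^{\rm real}\in\mathcal U$.

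**Objective.** Determine the largest possible sim-to-real gap in the finite setting, under the assumptions below.

### 2.3 Assumptions

Both assumptions are those of Chen et al. (2022). The first excludes irreversible mistakes.

**Assumption 2.2 (Diameter).** The real model and all simulators have diameter at most $D$, where $D\ge1$.

**Assumption 2.3 (Separation).** For any distinct $P,P'\in\mathcal U$, some pair $(s,a)$ satisfies $\|P(\cdot\mid s,a)-P'(\cdot\mid s,a)\|_1\ge\delta$, where $\delta\in[0,2]$.

The value $\delta=0$ imposes no restriction, and we then read $1/\delta^2$ as $\infty$. Two further quantities describe what can be done without knowing which simulator is running.

**Definition 2.4.** The family $\mathcal U$ has *robust gap* at most $R$ if some policy $\pi^{\rm rob}$ satisfies $\mathrm{Gap}^P(\pi^{\rm rob},s)\le R$ for all $P\in\mathcal U$ and all $s$. It has *travel time* at most $N$ if, for all $s,s'$, a single policy reaches $s'$ from $s$ in expected time at most $N$ in every $P\in\mathcal U$.

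## 3 Algorithm design

Gaps are nonnegative, and $\pi^{\rm DR}$ minimizes their average. In the finite setting this gives the reduction of Chen et al. (2022):

$$\mathrm{Gap}^{\rm real}(\pi^{\rm DR})\le\sum_{P\in\mathcal U}\mathrm{Gap}^P(\pi^{\rm DR})\le\sum_{P\in\mathcal U}\mathrm{Gap}^P(\pi^{\rm rob})\le MR.\tag{1}$$

This charges the real system for the gaps of all simulators. To avoid that charge, we compare $\pi^{\rm DR}$ with a small modification of itself, so that most of these gaps cancel.

Algorithm 1 describes the modification. It is used only in the analysis, so it may depend on $P^{\rm real}$. It monitors the *shortfall*

$$Z_t=\sum_{u\le t}(g^{\rm real}-r_u),$$

which can be computed without knowing which model is running. Given a mixing weight $w\in(0,1]$, set

$$\iota=\log\frac{8H^3}{w},\qquad \phi(n)=3\sqrt{Dn\iota}+4D\iota,\qquad b=\phi(\lceil wH\rceil),\tag{2}$$

and let $\bar R=R+D$ and $B=3\bar R+4b/w$.

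> **Algorithm 1: Comparison policy $\pi^k$ at level $k\ge1$**
>
> 1. Follow $\pi^{\rm DR}$ until the first time $\tau\le H$ with $Z_\tau\ge kB$. If there is none, finish after $H$ steps.
> 2. Record the current state $\bar s$ and travel to $s_1$.
> 3. Follow $\pi^{\rm real}$ for $\lceil w\tau\rceil$ steps. Abort as soon as the shortfall over these steps exceeds $b$.
> 4. If Line 3 was not aborted, follow $\pi^{\rm rob}$ for $H$ steps.
> 5. Otherwise, travel to $\bar s$ and let $\pi^{\rm DR}$ take its remaining $H-\tau$ steps, omitting the detour from its history.

The program lasts at least $H$ steps, and $\pi^k$ consists of its first $H$ steps.

**Traveling and acting robustly.** The subroutines in Lines 2, 4 and 5 are those of Definition 2.4. For finite families we construct them in Appendix B.2.

**Lemma 3.1.** Let Assumption 2.2 hold with $|\mathcal U|=M$. Then:

1. The travel time is at most $6DM$.
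2. The robust gap is at most $10\sqrt{DMH\log(4H^3)}$.
3. Under Assumption 2.3, the robust gap is also at most $CDM\delta^{-2}\log(MH)$.

**Probing with the candidate policy.** A large shortfall has two possible explanations: the baseline is performing badly, or the running model has a lower gain than $P^{\rm real}$. Line 3, which we call the *probe*, tests the second explanation. It is cheap in low-gain models because of the abort rule. It is cheap in high-gain models because its length is only a $w$-fraction of the time that the baseline has already spent earning less than $g^{\rm real}$ on average.

To make this precise, draw $P\sim\nu$. Given $P$, generate two independent $H$-step trajectories from $s_1$, one with $\pi^{\rm DR}$ and one with $\pi^{\rm real}$. Primes refer to the second trajectory. We write $\Pr$ and $\mathbb E$ for this joint law, and $\mathbb E^P$ when the model is fixed. Define

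$$\tau_k=\min\{t\in[H]:Z_t\ge kB\},\qquad \sigma=\min\{n\in[H]:Z'_n>b\},$$

$$E_k=\{\tau_k\le H,\ \sigma>\lceil w\tau_k\rceil\}.$$

The event $E_k$ corresponds to Algorithm 1 switching to $\pi^{\rm rob}$, and $E_{k+1}\subseteq E_k$.

**Lemma 3.2.** Under Assumption 2.2, for every $k\ge1$,

$$\mathbb E\big[\mathbf 1_{E_k}(L_H-L_{\tau_k})\big]\le\bar R\Pr(E_k)+\kappa,\qquad \kappa:=2N+3b+3w\bar R.$$

Thus, after a successful probe, the remaining loss of $\pi^{\rm DR}$ is on average no larger than that of the robust policy, up to the cost $\kappa$ of the detour. Appendix B.3 contains the proof.

## 4 Theoretical guarantees

Our main result determines the worst-case gap up to logarithmic factors.

**Theorem 4.1.** In the finite setting, the following hold.

1. **Upper bound.** Under Assumptions 2.2 and 2.3, every DR policy satisfies
$$\mathrm{Gap}^{\rm real}(\pi^{\rm DR})\le C\min\Big\{H,\ \sqrt{DMH\log(MH)}\,\log(2M)+DM^2,\ \frac{DM^2\log(MH)}{\delta^2}\Big\}.$$
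2. **Lower bound.** For all $M\ge3$, $D\ge16$, $H\ge8$ and $\delta\in[0,2]$, there is a family of $M$ simulators satisfying both assumptions on which every DR policy satisfies
$$\max_{P\in\mathcal U}\mathrm{Gap}^P(\pi^{\rm DR})\ge c\min\Big\{H,\ \sqrt{DMH}+DM^2,\ \frac{DM^2}{\delta^2}\Big\}.$$

The middle term of the upper bound follows from a more general statement, in which the real model need not be a simulator.

**Theorem 4.2.** Let Assumption 2.2 hold, and let $\mathcal U$ have robust gap at most $R$ and travel time at most $N$. For $\epsilon\ge0$, define

$$\mathcal C=\Big\{P\in\mathcal U:\max_{s,a}\|P(\cdot\mid s,a)-P^{\rm real}(\cdot\mid s,a)\|_1\le\epsilon\Big\}.$$

If $\nu(\mathcal C)\ge w>0$, then every DR policy satisfies

$$\mathrm{Gap}^{\rm real}(\pi^{\rm DR})\le C\Big(R+\sqrt{\frac{DH\log(8H^3/w)}{w}}\Big)\log\frac2w+\frac{4N}{w}+3H^2\epsilon.$$

Both theorems are proved in Appendix B. We first discuss their consequences, ignoring logarithms.

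Without separation, the best achievable worst-case gap is of order $\sqrt{DMH}$, by Lemma 3.1 and the lower bound of Chen et al. (2022). Theorem 4.1 shows that DR passes through three regimes:

- For $H\le DM^2$, its gap can be linear in $H$.
- For $DM^2\le H\le DM^3$, its worst-case gap stays at $DM^2$.
- For $H\ge DM^3$, it attains the optimal order.

Theorem 4.2 identifies the cause of the first two regimes, namely the time needed to return from an unsuccessful experiment. If $N=O(D)$, the gap is $\widetilde O(\sqrt{DMH})$ at every horizon.

Under separation the conclusion is different. A gap of order $DM/\delta^2$ is achievable, but at long horizons DR can lose $DM^2/\delta^2$. In this case the factor $M$ in (1) cannot be removed.

**Proof sketch.** The proof of Theorem 4.2 has three steps. First, a successful probe certifies that the gain of the running model is not much below $g^{\rm real}$. Observed shortfall then implies actual loss, and climbing from level $k$ to level $k+1$ costs at least $2\bar R$.

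Second, Lemma 3.2 allows a remaining loss of only $\bar R$ on average. Hence $\Pr(E_k)$ halves from one level to the next, up to an additive term of order $\kappa/\bar R$. This iteration is in the spirit of Khas'minskii's lemma (1959).

Third, after about $\log_2(1/w)$ levels, the right-hand side of Lemma 3.2 is $O(\kappa)$. Only then do we divide by $w$ to pass to the real system. The shortfall before that level is $O(B\log(2/w))$ by definition.

## 5 Hard instances

Two families give the lower bound. Each consists of a special model $P_0$ and $K=M-1$ ordinary models $P_1,\dots,P_K$. The initial state $o$ pays $1/2$, and the agent can stay there. A *corridor* is a path of $d$ states that is traversed deterministically, whatever the actions. Throughout, $M\ge3$, $D\ge16$ and $H\ge8$.

**Instance I: a costly return.** Let $d=\lfloor D\rfloor-2$ and $\gamma=\min\{1/4,\ dK^2/(24H)\}$. The states are $o$, a hall $x$, a prize state $y$, and one corridor that ends by leading into $x$. The prize state pays $1/2+\gamma$. The hall and the corridor pay $0$. The actions are $0,\dots,K$.

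- At $o$, action $0$ stays and all other actions lead to $x$.
- At $x$, one action leads to $y$ and all others enter the corridor. That action is $j$ in $P_j$ for $j\ge1$, and is $1$ in $P_0$.
- At $y$, every action leads to $o$, except that in $P_0$ action $0$ stays at $y$.

Each model has diameter at most $d+2\le D$, and the family is $2$-separated. The prize is worth pursuing only in $P_0$. In the other models, checking for it leaves the agent searching for the exit.

**Proposition 5.1.** On Instance I, every DR policy has gap at least $\min\{H/8,\ dK^2/48\}$ in $P_0$.

**Instance II: a weak signal.** Let $d=\lfloor(D-3)/4\rfloor$, and suppose $0<\delta\le1/8$ and $H\ge16dK$. Set

$$\gamma=\min\Big\{2^{-7}\sqrt{dK/H},\ 2^{-10}dK^2/(\delta^2H)\Big\}\le2^{-9}.$$

Four corridors, named *win*, *lose*, *left* and *right*, lead back to $o$. The states of *win* pay $1$, and those of the other corridors pay $0$. At $o$ there are $K+2$ actions.

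- *Wait* stays at $o$.
- *Bet* enters *win* with probability $1/2+\gamma$ in $P_0$ and $1/2-\gamma$ in the ordinary models. Otherwise it enters *lose*.
- *Inspect $a$*, for $a\in[K]$, enters *left* with probability $(1+\delta\mathbf 1_{\{a=j\}})/2$ in $P_j$. Otherwise it enters *right*.

The inspections make the family $\delta$-separated. Any chosen corridor can be entered with probability at least $1/3$ per attempt, so the diameter and the travel time are at most $d+3(d+1)\le D$.

**Proposition 5.2.** On Instance II, every DR policy has gap at least $\gamma H/256$ in some model.

With $w=1/M$, the two instances exhibit the terms $N/w$ and $\sqrt{DH/w}$ of Theorem 4.2, respectively.

## 6 Conclusion and future work

We determined the worst-case sim-to-real gap of domain randomization over finite simulator families, up to logarithms, with and without separation. Without separation, training on the average is nearly minimax optimal at long horizons. Its weakness at shorter horizons comes from experiments that are expensive to undo.

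**Limitations and future work.** Our upper and lower bounds differ by logarithmic factors. The hard instances use $O(D)$ states and $O(M)$ actions, so smaller gaps may be possible for structured families. Like Chen et al. (2022), we analyze an exact maximizer over all policies with memory. Restricted policy classes, which may not contain our comparison policy, remain to be understood.

## Appendix A. Comparison with related work

Table 1 lists bounds on the gap of the DR policy. It omits logarithms, the trivial bound $H$, and the approximation error in the last row.

**Table 1: Comparison with Chen et al. (2022).**

| Setting | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| $M$ simulators | $D\sqrt{M^3H}$ | $\sqrt{DMH}+DM^2$ | matching |
| $M$ separated simulators | $DM^3/\delta^4$ | $\min\{\sqrt{DMH}+DM^2,\ DM^2/\delta^2\}$ | matching |
| General family | $R/w$ | $R+\sqrt{DH/w}+N/w$ | see Section 5 |

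**Remarks.**

- The $\Omega(\sqrt{DMH})$ lower bound of Chen et al. (2022) applies to all policies. It requires $H\ge DM$ and mild lower bounds on $M$ and $D$. We use it only to interpret our results. Our lower bounds concern DR policies specifically.
- For general families, Chen et al. bound $R$ through the eluder dimension and control the approximation error by a Lipschitz assumption on the value of $\pi^{\rm DR}$. Theorem 4.2 improves on $R/w$ when $N$ is small compared with $R$. Note that $N$ does not depend on $H$.
- The robust policies in Lemma 3.1 refine the elimination policies of Chen et al. The improvement from $D$ to $\sqrt D$ rests on a variance effect known from tabular regret bounds (Zhang and Ji, 2019).
- Liu and Li (2016) found an inverse square-root dependence on the prior probability of the true model for Thompson sampling in a class of bandit problems.

## Appendix B. Proofs

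### B.1 Concentration events

Use the parameters in (2). Let $\mathcal E$ be the event that both trajectories of Section 3 satisfy the conclusion of Lemma C.2. Under any fixed model of diameter at most $D$, and hence also for $P\sim\nu$,

$$\Pr(\mathcal E^c)\le8H^2e^{-\iota}=w/H.\tag{3}$$

We also use

$$b\ge4D\ge4,\qquad \phi(H)\le b/w,\qquad b\le3\sqrt{DHw\iota}+7D\iota.\tag{4}$$

The second inequality follows from $\phi(wH)\ge w\phi(H)$, and the third from $\lceil wH\rceil\le wH+1$.

### B.2 Proof of Lemma 3.1

**Part 1.** Cycle through the $M$ models. For each one, spend $\lceil2D\rceil\le3D$ steps following its fastest policy from the current state to the target. By Markov's inequality, the block belonging to the running model reaches the target with conditional probability at least $1/2$. The expected number of cycles is therefore at most two.

**Part 2.** In this part, define $\phi$ with $\iota=\log(4H^3)$. Order the models so that $g^{P_1}\ge\dots\ge g^{P_M}$. In phase $j$, follow $\pi^{P_j}$. End the phase after its $n$-th step if the sum of $g^{P_j}-r_t$ over the phase exceeds $\phi(n)$. If all phases end, act arbitrarily.

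Suppose $P_i$ is running. The policy $\pi^{P_i}$ has zero loss, so by Lemma C.2, phase $i$ is ended by this rule with probability at most $1/H$. Otherwise only phases $j\le i$ occur. Since $g^{P_i}\le g^{P_j}$, such a phase of length $n_j$ contributes at most $\phi(n_j)+1$ to $X_H$. As $\sum_jn_j=H$, the Cauchy–Schwarz inequality and Lemma C.1(2) bound the gap, from any initial state, by

$$3\sqrt{DMH\iota}+4DM\iota+M+1+D\le3\sqrt{DMH\iota}+7DM\iota.$$

If $DM\iota\le H$, this is at most $10\sqrt{DMH\iota}$. Otherwise the trivial bound $H$ suffices.

**Part 3.** Assume $\delta>0$, and let $n=\lceil8\delta^{-2}\log(MH)\rceil$ and $m=\lceil\log H\rceil$. We run a knockout tournament of Scheffé tests (Devroye and Lugosi, 2001). For two surviving models $P,P'$, choose $(s,a)$ and $A\subseteq\mathcal S$ with

$$P(A\mid s,a)-P'(A\mid s,a)\ge\delta/2.$$

Collect $n$ fresh transitions from $(s,a)$. Discard $P'$ if the frequency of $A$ is at least the midpoint of these two probabilities, and discard $P$ otherwise. By Hoeffding's inequality, the running model is ever discarded with probability at most $Me^{-n\delta^2/8}\le1/H$.

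To collect the transitions, keep a separate list of all $M$ models, which serve as *guides* one after another. An *attempt* follows the current guide's fastest policy to $s$ for at most $\lceil4D\rceil$ steps. If it reaches $s$, it takes action $a$ and counts as a success. An attempt lasts at most $6D$ steps. Dismiss a guide when its failures exceed its successes by $m$.

When the running model is the guide, each attempt fails with conditional probability at most $1/4$. Hence $3^{\text{failures}-\text{successes}}$ is a supermartingale, and this guide is dismissed with probability at most $3^{-m}\le1/H$.

There are at most $Mn$ successes and at most $Mn+Mm$ failures in total. Within $6DM(2n+m)$ steps, therefore, either the tournament ends or the guides run out. In the first case follow the zero-loss policy of the winner, and in the second act arbitrarily. If the winner is the running model, the remaining steps add at most $D$ to the expectation of $X_H$, by Lemma C.1(1). All other outcomes have total probability at most $2/H$. By Lemma C.1(2), the gap is at most

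$$6DM(2n+m)+2+2D\le CDM\delta^{-2}\log(MH).\qquad\square$$

### B.3 Proof of Lemma 3.2

Let $\bar L(\pi)$ be the expected $H$-step loss of $\pi$ from $s_1$, averaged over $P\sim\nu$. Lemma C.1(3) and the optimality of $\pi^{\rm DR}$ give

$$\mathbb EL_H=\bar L(\pi^{\rm DR})\le\bar L(\pi)+D\quad\text{for every policy }\pi.\tag{5}$$

By Lemma C.1(2), $\pi^{\rm rob}$ has expected $H$-step loss at most $\bar R$ in every simulator and from every state. In particular, $\mathbb EL_H\le\bar R+D\le2\bar R$.

Losses are nonnegative, so $\bar L(\pi^k)$ is at most the expected loss of the entire program in Algorithm 1. The probe starts from $s_1$, and the baseline resumes from the state where it was paused, with its own history. By the strong Markov property, the baseline steps and probe steps of the program have the same joint law as the corresponding parts of the two trajectories of Section 3.

On $\{\tau_k\le H\}$, the probe lasts $m_k=\sigma\wedge\lceil w\tau_k\rceil$ steps. There are at most two journeys. Each has expected loss at most $N+D$, by Lemma C.1(1) and the bound $X_t\le t$. Therefore

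$$\bar L(\pi^k)\le\mathbb EL_H-\mathbb E[\mathbf 1_{E_k}(L_H-L_{\tau_k})]+\bar R\Pr(E_k)+2(N+D)+\mathbb E[\mathbf 1_{\{\tau_k\le H\}}L'_{m_k}].$$

Combining this with (5) cancels $\mathbb EL_H$ and gives

$$\mathbb E[\mathbf 1_{E_k}(L_H-L_{\tau_k})]\le\bar R\Pr(E_k)+2N+3D+\mathbb E[\mathbf 1_{\{\tau_k\le H\}}L'_{m_k}].\tag{6}$$

It remains to bound the loss of the probe. Condition on $P$ and on a baseline trajectory with $\tau_k\le H$. Then $m_k$ is a bounded stopping time of the probe, so Lemma C.1(1) lets us replace $L'_{m_k}$ by $X'_{m_k}+D$ in expectation. The abort rule gives $Z'_{m_k}\le b+1$, and $m_k\le w\tau_k+1$. Hence

$$X'_{m_k}=Z'_{m_k}+m_k(g^P-g^{\rm real})\le b+2+w\tau_k[g^P-g^{\rm real}]_+.$$

On $\mathcal E\cap\{\tau_k\le H\}$, we have

$$\tau_k(g^P-g^{\rm real})=X_{\tau_k}-Z_{\tau_k}\le\tfrac32L_H+\phi(H)-B\le\tfrac32L_H.$$

On $\mathcal E^c\cap\{\tau_k\le H\}$, the left-hand side is at most $H$. By (3),

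$$\mathbb E\big[\mathbf 1_{\{\tau_k\le H\}}\tau_k[g^P-g^{\rm real}]_+\big]\le\tfrac32\mathbb EL_H+1\le3\bar R+1.$$

The last term of (6) is thus at most $D+b+3+3w\bar R$. Since $4D+3\le2b$, the lemma follows. $\square$

### B.4 Proof of Theorem 4.2

**Step 1: each level costs a loss of $2\bar R$.** The increments of $Z$ are at most one and $B>1$. Hence $kB\le Z_{\tau_k}<kB+1$ whenever $\tau_k$ is finite, and $\tau_k<\tau_{k+1}$ on $E_{k+1}$.

Work on $E_{k+1}\cap\mathcal E$ and put $n=\lceil w\tau_{k+1}\rceil$. The probe was not aborted, so $Z'_n\le b$. The event $\mathcal E$ gives $X'_n\ge L'_n/2-\phi(n)\ge-b$. Thus

$$n(g^{\rm real}-g^P)=Z'_n-X'_n\le2b,\qquad\text{and so}\qquad\tau_{k+1}[g^{\rm real}-g^P]_+\le2b/w.$$

It follows that

$$X_{\tau_{k+1}}-X_{\tau_k}=Z_{\tau_{k+1}}-Z_{\tau_k}-(\tau_{k+1}-\tau_k)(g^{\rm real}-g^P)\ge B-1-2b/w.$$

Applying $\mathcal E$ on this interval and using (4), we obtain

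$$\tfrac32(L_{\tau_{k+1}}-L_{\tau_k})\ge B-1-2b/w-\phi(H)\ge3\bar R.$$

Since $L$ is nondecreasing, $L_H-L_{\tau_k}\ge2\bar R$ on $E_{k+1}\cap\mathcal E$.

**Step 2: the probabilities of the levels decay.** Let $p_k=\Pr(E_k)$. Step 1, the inclusion $E_{k+1}\subseteq E_k$, (3) and Lemma 3.2 give

$$2\bar R(p_{k+1}-w/H)\le\mathbb E[\mathbf 1_{E_k}(L_H-L_{\tau_k})]\le\bar Rp_k+\kappa.$$

As $H\ge2$, this yields $\bar Rp_{k+1}\le\frac12(\bar Rp_k+\kappa+w\bar R)$. By induction,

$$\bar Rp_k\le2^{1-k}\bar R+\kappa+w\bar R.$$

From now on, fix $k=1+\lceil\log_2(1/w)\rceil$. Another application of Lemma 3.2 shows that

$$\mathbb E[\mathbf 1_{E_k}(L_H-L_{\tau_k})]\le2w\bar R+2\kappa.$$

The integrand is nonnegative and $\nu(\mathcal C)\ge w$. Hence some $P\in\mathcal C$ satisfies

$$\mathbb E^P[\mathbf 1_{E_k}(L_H-L_{\tau_k})]\le2\bar R+2\kappa/w.\tag{7}$$

**Step 3: transfer to the real model.** Fix this $P$ and let $W=\mathbf 1_{E_k}(Z_H-Z_{\tau_k})$. This is a function of the two trajectories alone, and $|W|\le H$. The event $E_k$ is determined by the probe trajectory and the first $\tau_k$ baseline steps. Conditioning on these and applying Lemma C.1(1) to the remaining baseline steps, (7) gives

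$$\mathbb E^PW\le2\bar R+2\kappa/w+D+H[g^{\rm real}-g^P]_+.$$

Couple $P$ and $P^{\rm real}$ one transition at a time. Under any policy, the laws of an $H$-step trajectory differ by at most $H\epsilon/2$ in total variation. Together with Lemma C.1(2), this gives

$$Hg^{\rm real}\le V^{{\rm real},\star}+D\le V^{P,\star}+D+H^2\epsilon/2\le Hg^P+2D+H^2\epsilon/2.$$

The laws of the pair of trajectories differ by at most $H\epsilon$, so $\mathbb E^{\rm real}W\le\mathbb E^PW+2H^2\epsilon$. Consequently,

$$\mathbb E^{\rm real}W\le2\bar R+2\kappa/w+3D+3H^2\epsilon.\tag{8}$$

In the real model, $Z=X$, $Z'=X'$ and $L'=0$. On $\mathcal E$ we therefore have $\sigma>\lceil wH\rceil$, so $E_k$ holds exactly when $\tau_k\le H$. Whether or not it holds, $Z_H-W\le kB+1$ on $\mathcal E$. On $\mathcal E^c$, $Z_H-W\le H$. Lemma C.1(2), (3) and (8) now yield

$$\mathrm{Gap}^{\rm real}(\pi^{\rm DR})\le D+\mathbb E^{\rm real}Z_H\le kB+2+4D+2\bar R+2\kappa/w+3H^2\epsilon.$$

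Substituting $B$, $\kappa$ and $k\le2\log_2(2/w)$, and using $D\le b$, bounds the right-hand side by

$$C(R+b/w)\log(2/w)+4N/w+3H^2\epsilon.$$

If $D\iota/w\le H$, then (4) gives $b/w\le10\sqrt{DH\iota/w}$, which proves the theorem. Otherwise $\sqrt{DH\iota/w}\ge H$ and the theorem is trivial. $\square$

### B.5 Proof of Proposition 5.1

Call the total reward minus $H/2$ the *excess*. A DR policy maximizes the sum of the expected excesses over the $M$ models. Every policy is a mixture of deterministic policies, with weights that do not depend on the model.

A deterministic policy that remains at $o$ for all $H$ steps has zero excess in every model. Any other deterministic policy first reaches $x$ at the same time in all models. Let $n\in[H]$ be the number of steps left at that time, counting the step at $x$. Its excess in $P_0$ is at most $\gamma n-1/2$.

For $j\ge1$, let $T_j$ be the number of steps that it spends in the hall or the corridor in $P_j$. Every visit to $y$ directly follows a visit to $x$, and $\gamma\le1/4$. Its excess in $P_j$ is therefore at most $-T_j/4$.

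Consider a fictitious run in which every action at $x$ enters the corridor. At least $K/2$ indices $j\in[K]$ are not tried during the first $\lfloor K/2\rfloor$ visits to $x$. For each such $j$, the run in $P_j$ agrees with the fictitious run through these visits and the corridor passages that follow them, or until the horizon. Since $\lfloor K/2\rfloor\ge K/3$, we get $T_j\ge\min\{n,dK/3\}$.

The sum of the excesses is thus at most

$$\gamma n-\frac12-\frac K8\min\Big\{n,\frac{dK}3\Big\}\le-\frac12,$$

because $\gamma\le1/4\le K/8$ and $\gamma n\le dK^2/24$. Hence every DR policy remains at $o$ almost surely.

In $P_0$, moving to $y$ and staying there has excess $\gamma(H-2)-1/2\ge\gamma H-1$. Since $H\ge8$, $d\ge14$ and $K\ge2$, we have $\gamma H\ge2$. The gap is therefore at least $\gamma H/2$, as claimed. $\square$

### B.6 Proof of Proposition 5.2

Fix a DR policy, and suppose that its gap is below $\gamma H/256$ in every model. Write $\Pr_j$ and $\mathbb E_j$ for its law in $P_j$. Let $T_{\rm b}$ be the number of steps spent in *win* or *lose*, and let $T_{\rm i}$ be the number spent in *left* or *right*.

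The time that a bet contributes to $T_{\rm b}$ is fixed before its outcome is drawn. The expected excess is therefore $\mathbb E_0[\gamma T_{\rm b}-T_{\rm i}/2]$ in $P_0$, and $-\mathbb E_j[\gamma T_{\rm b}+T_{\rm i}/2]$ in $P_j$ for $j\ge1$. Define

$$\Lambda=\frac1K\sum_{j=1}^K\mathbb E_j[\gamma T_{\rm b}+T_{\rm i}/2].$$

Always waiting has zero excess in every model. The optimality of the DR policy gives $K\Lambda\le\gamma H$, and our supposition gives $\Lambda\le\gamma H/256$.

Set

$$m_{\rm b}=\Big\lfloor\min\Big\{\frac1{2^{10}\gamma^2},\frac H{16d}\Big\}\Big\rfloor,\qquad m_{\rm i}=\Big\lfloor\frac K{32\delta^2}\Big\rfloor.$$

Both arguments of the floors are at least one, so rounding loses at most a factor of two. Let $F$ be the event that the policy chooses more than $m_{\rm b}$ bets or more than $m_{\rm i}$ inspections at $o$. On $F$,

$$\gamma T_{\rm b}+\frac{T_{\rm i}}2\ge\min\Big\{\gamma dm_{\rm b},\frac{dm_{\rm i}}2\Big\}\ge\min\Big\{\frac d{2^{11}\gamma},\frac{\gamma H}{32},\frac{dK}{128\delta^2}\Big\}.$$

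By the choice of $\gamma$, the first and third entries of the last minimum are at least $8\gamma H/K$. The second equals $8\gamma H/256$. All three are thus at least $8\Lambda$, and Markov's inequality gives

$$\frac1K\sum_{j=1}^K\Pr\nolimits_j(F)\le\frac18.\tag{9}$$

We now change measure, as in Auer et al. (2002). Stop the run as soon as $F$ occurs, before the outcome of the last action is revealed. Let $\mathbb Q_j$ be the law of the stopped run in $P_j$. Let $\mathbb Q_\circ$ be its law in an auxiliary model with winning probability $1/2-\gamma$ and unbiased inspections.

The Bernoulli divergences satisfy

$$\mathrm{kl}\big(\tfrac12-\gamma,\tfrac12+\gamma\big)\le32\gamma^2,\qquad \mathrm{kl}\big(\tfrac12,\tfrac{1+\delta}2\big)=-\tfrac12\log(1-\delta^2)\le\delta^2.$$

The auxiliary model differs from $P_0$ only in the bets, and from $P_j$ only in inspection $j$. The chain rule therefore gives

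$$\mathrm{KL}(\mathbb Q_\circ\|\mathbb Q_0)\le32\gamma^2m_{\rm b}\le\frac1{32},\qquad \frac1K\sum_{j=1}^K\mathrm{KL}(\mathbb Q_\circ\|\mathbb Q_j)\le\frac{\delta^2m_{\rm i}}K\le\frac1{32}.$$

By the inequalities of Pinsker and Jensen, each of these two changes of measure adds at most $1/8$ to (9). Hence $\Pr_0(F)\le3/8$.

Outside $F$, $T_{\rm b}\le dm_{\rm b}\le H/16$. Thus $\mathbb E_0T_{\rm b}\le7H/16$. Always betting gives $T_{\rm b}=H-\lceil H/(d+1)\rceil\ge H/2$. The gap in $P_0$ is therefore at least $\gamma H/16$, contradicting our supposition. $\square$

### B.7 Proof of Theorem 4.1

**Upper bound.** The bound $H$ is trivial. The second bound is Theorem 4.2 with $w=1/M$ and $\epsilon=0$, combined with parts 1 and 2 of Lemma 3.1. The third follows from (1) and part 3 of Lemma 3.1.

**Lower bound.** Let $\Gamma=\min\{H,\ \sqrt{DMH}+DM^2,\ DM^2/\delta^2\}$. If $\delta=0$, replace it by a positive value small enough to leave $\Gamma$ unchanged. In both instances, $d\ge D/8$ and $K\ge M/2$.

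Instance I is admissible for every $\delta$ and gives a gap of at least $c\min\{H,DM^2\}$. If $\delta>1/8$ or $H<16DM$, then $\Gamma\le64\min\{H,DM^2\}$ and we are done.

Otherwise Instance II is also admissible, and gives a gap of at least $c\min\{\sqrt{DMH},DM^2/\delta^2\}$. Since

$$\Gamma\le\min\{H,DM^2\}+\min\{\sqrt{DMH},DM^2/\delta^2\},$$

one of the two instances proves the claim. $\square$

## Appendix C. Supporting lemmas

Fix a model of diameter at most $D$ and an initial state $s$, and drop the superscript $P$. Define the drift

$$\mu_t=\sum_{s'}P(s'\mid s_t,a_t)h(s')-h(s_t)=g-r_t-\ell(s_t,a_t).$$

Then $X_t-L_t=\sum_{u\le t}\mu_u$ and $|\mu_t|\le1+\ell(s_t,a_t)$. The first lemma collects standard consequences of this identity.

**Lemma C.1.** For all policies $\pi$ and $\pi'$:

1. $|\mathbb E^\pi X_T-\mathbb E^\pi L_T|\le D$ for every stopping time $T$ with finite mean.
2. $|V^\star(s)-Hg|\le D$, and $\mathbb E^\pi L_H-D\le\mathrm{Gap}(\pi,s)\le\mathbb E^\pi X_H+D$.
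3. $\mathbb E^\pi L_H-\mathbb E^{\pi'}L_H\le V^{\pi'}(s)-V^\pi(s)+D$.

*Proof.* The process $X_t-L_t-h(s_{t+1})$ is a martingale with bounded increments. Optional stopping gives

$$\mathbb E^\pi[X_T-L_T]=\mathbb E^\pi h(s_{T+1})-h(s),$$

which proves part 1. Taking $T=H$ and using $\mathbb E^\pi X_H=Hg-V^\pi(s)$, we get

$$Hg+h(s)-D\le V^\pi(s)+\mathbb E^\pi L_H\le Hg+h(s).$$

This proves part 3. Losses are nonnegative and some policy has zero loss, so $V^\star(s)$ lies in the same interval. Part 2 follows. $\square$

The second lemma compares $X$ and $L$ on every time interval.

**Lemma C.2.** Let $\iota\ge1$ and $\phi(n)=3\sqrt{Dn\iota}+4D\iota$. Under any policy, with probability at least $1-4H^2e^{-\iota}$, all $0\le u<t\le H$ satisfy

$$\big|(X_t-X_u)-(L_t-L_u)\big|\le\tfrac12(L_t-L_u)+\phi(t-u).$$

*Proof.* Fix $u<t$ and put $n=t-u$. All sums below run over $v=u+1,\dots,t$. For $|\theta|\le1/(4D)$, let $f=1+\theta h$, which takes values in $[3/4,5/4]$. Given the history up to and including $a_v$, the expectation of $f(s_{v+1})$ is

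$$f(s_v)+\theta\mu_v\le f(s_v)\exp\big(\theta\mu_v/f(s_v)\big).$$

Iterating this inequality and using $\max f/\min f\le2$ gives

$$\mathbb E\exp\Big(-\sum_v\theta\mu_v/f(s_v)\Big)\le2.$$

By Markov's inequality, the exponent is at most $\iota$ with probability at least $1-2e^{-\iota}$. Since $|1/f-1|\le2|\theta|D$, on that event

$$-\theta\sum_v\mu_v\le\iota+2\theta^2D\sum_v|\mu_v|\le\iota+2\theta^2D(n+L_t-L_u).$$

Apply this with $\theta=\pm\theta_0$, where $\theta_0=\min\{1/(4D),\sqrt{\iota/(2Dn)}\}$. With probability at least $1-4e^{-\iota}$,

$$\Big|\sum_v\mu_v\Big|\le\frac\iota{\theta_0}+2\theta_0Dn+\frac{L_t-L_u}2\le4D\iota+2\sqrt{2Dn\iota}+\frac{L_t-L_u}2.$$

Since $2\sqrt2\le3$, a union bound over the at most $H^2$ pairs $(u,t)$ completes the proof. $\square$
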